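\documentclass[parskip=half]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage[colorlinks, citecolor=blue, urlcolor=blue]{hyperref}

\newcommand{\E}{\operatorname{E}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\Gn}{\mathbb{G}_{n}}
\newcommand{\Pz}{\mathbb{P}_{0}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Merge Cost Scaling for Bernoulli Factory MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The \emph{Cascading 2-coin algorithm} makes Barker acceptance decisions by merging coin flips along a binary tree of depth $\ell$. Its scalability rests on a theorem of Stumpf-F\'etizon and Gon\c{c}alves: at stationarity, the expected number of flips requested from the leaves is of order $4^{\ell}$ in probability as the data size grows. We give a short and elementary proof. By induction on the tree, the cost is at most a sum of $2 \cdot 4^{\ell}$ subsample odds. A single change of measure controls all of these, because a likelihood ratio has mean at most one. The argument needs no shuffling of the data, no exponential moments and no Gaussian approximation of the posterior. It therefore gives the theorem under weaker assumptions, for every depth and every partition of the data.
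  \par\vskip\baselineskip\noindent
  \textbf{MSC2020 subject classifications:} Primary 62-08; Secondary 62F15
\end{abstract}

\section{Introduction to the Merge Cost Problem}
\label{sec:intro}

Consider a Bayesian model with parameter $\theta \in \mathcal{T} \subseteq \mathbb{R}$, prior density $\pi(\theta)$, observations $y = y_{1:n}$ and latent variables $z = z_{1:n}$, and put $x_{i} = (y_{i}, z_{i})$. To update $\theta$ given $x = x_{1:n}$, \emph{Barker's algorithm} \cite{barker} draws a candidate $\vartheta$ from a kernel $\kappa(\vartheta | \theta)$, here taken to be symmetric, and accepts it with odds $\pi(\vartheta, x) / \pi(\theta, x)$. When these odds cannot be computed, one can often still flip a coin that has them. This is done by the \emph{2-coin algorithm} \cite{glr}, a Bernoulli factory that was further developed in \cite{vats}.

Stumpf-F\'etizon and Gon\c{c}alves \cite{sg} showed that the 2-coin algorithm typically takes time exponential in $n$. Their remedy, the \emph{Cascading 2-coin algorithm} (C2C), runs it on $2^{\ell}$ small batches and merges the outcomes in pairs. The method has since been used for sampling by reverse diffusion \cite{batista}. The main result of \cite{sg}, their Theorem~1, says that the \emph{merge cost}, which is the expected number of batch-level flips per decision, is of order $4^{\ell}$ in probability. Their polynomial complexity bounds build on this result.

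The only earlier proof we know is the one in \cite{sg}. It first averages the cost over random, equally sized batches, by telescoping along each path of the tree and counting subsamples of each size (their Proposition~5). It then bounds an expected likelihood ratio under the true data distribution, by a Taylor expansion, the Cauchy--Schwarz inequality and two sub-exponential estimates (their Lemma~2). This bound is integrated against a Gaussian (their Lemma~1) and carried over to the posterior by a Bernstein--von Mises approximation. The estimates have to be accurate to order $1/n$, since the expected ratio is raised to the $n$th power.

We avoid these estimates by taking the expectation under a different law. If the data are drawn at the current state $\theta$ of the chain, every likelihood ratio has mean at most one, and there is no error to compound. Bayes' formula takes us from the true law to that one, at the price of a single stochastically bounded factor. This factor is the same for all subsamples, so we only need to know how many subsamples occur, and not which ones.

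Both ingredients have precedents. The expansion of the cost into subsample odds appears, path by path, inside the proof of \cite[Proposition~5]{sg}, and our Proposition~\ref{prop:expand} is an inductive version of it. The change of measure is standard in Bayesian asymptotics. Bounding the marginal likelihood from below by its contribution near the truth goes back at least to Schwartz \cite{schwartz}; see also \cite[Lemma~8.1]{ggv}. Restricting the prior to a neighbourhood of radius $O(n^{-1/2})$ is a step in the classical proof of the Bernstein--von Mises theorem \cite[Chapter~10]{vdv}, and Kleijn \cite{kleijn} develops such localisation into a general method for turning Bayesian statements into frequentist ones. Our contribution is to notice that, taken together, these two ideas replace all the estimates above. Everything we use from them is proved here.

Section~\ref{sec:c2c} recalls the recursion and expands its cost. Section~\ref{sec:complexity} states the change of measure and the theorem, and checks that the theorem contains that of \cite{sg}. Section~\ref{sec:discussion} comments on scope. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:lemmas}.

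\section{The Cascading 2-coin Recursion}
\label{sec:c2c}

We first fix the way in which the acceptance odds are divided among the observations. Densities in $y_{i}$ and $z_{i}$ refer to fixed $\sigma$-finite measures, and all densities are set to zero at parameter values outside $\mathcal{T}$.

\begin{assumption}[Factor decomposition]
  \label{ass:dec}
  The model is IID, with $\pi(x | \theta) = \prod_{i=1}^{n} \pi(x_{i} | \theta)$, and the algorithm works with the factors
  \begin{equation}
    f_{i} = f_{i}(\theta, \vartheta) = \left( \frac{\pi(\vartheta)}{\pi(\theta)} \right)^{w_{i}} \frac{\pi(x_{i} | \vartheta)}{\pi(x_{i} | \theta)},
  \end{equation}
  for constants $w_{i} \geq 0$ with $\sum_{i=1}^{n} w_{i} \leq 1$. For $A \subseteq \{1, \dots, n\}$, the \emph{subsample odds} are $f_{A} = \prod_{i \in A} f_{i}$, with $f_{\emptyset} = 1$.
\end{assumption}

The factors multiply to the Barker odds when the weights sum to one. We allow smaller sums in order to cover both conventions of \cite{sg}, which takes $w_{i} = 1/n$ in its diffusion application and $w_{i} = 0$ in the proof of its theorem. We read $0^{0}$ as $1$.

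\subsection{The Algorithm and its Merge Cost}

Take a complete binary tree of depth $\ell$, and give each node $v$ a batch $I_{v}$ of indices. The root, labelled $0$, holds $\{1, \dots, n\}$. The batch of an internal node $v$ is the disjoint union of the batches of its children $v1$ and $v2$. From now on, a \emph{tree} includes this assignment of batches. The task of node $v$ is to flip a coin with odds $h_{v} = f_{I_{v}}$, that is, with probability of heads $h_{v} / (1 + h_{v})$.

A leaf does this by the ordinary 2-coin algorithm. An internal node asks its two children for independent flips until they agree, and reports the agreed value. That value has odds $h_{v1} h_{v2} = h_{v}$, as required. The number of rounds is geometric, and its mean is the reciprocal of the probability of agreement,
\begin{equation}
  \label{eq:tau}
  \tau_{v} = \frac{(1 + h_{v1})(1 + h_{v2})}{1 + h_{v}}.
\end{equation}

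\begin{definition}[Merge cost]
  \label{def:cost}
  Put $\rho_{v} = 1$ at the leaves and $\rho_{v} = \tau_{v} (\rho_{v1} + \rho_{v2})$ at internal nodes. The \emph{merge cost} is $\omega = \rho_{0}$.
\end{definition}

By Wald's identity, $\omega$ is the expected number of leaf flips given $(x, \theta, \vartheta)$. Unrolling the recursion writes it as a sum, over the leaves, of the product of $\tau_{v}$ over the ancestors of the leaf, which is the definition used in \cite[Section~3]{sg}.

\subsection{Expansion into Subsample Odds}

After one denominator is cleared, the merge cost becomes a polynomial in which no factor is raised to a power higher than one. This is all we need to know about the algorithm.

\begin{proposition}[Expansion of the merge cost]
  \label{prop:expand}
  There are subsets $A_{1}, \dots, A_{2 \cdot 4^{\ell}}$ of $\{1, \dots, n\}$, not necessarily distinct and determined by the tree alone, such that
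  \begin{equation}
    \label{eq:expand}
    (1 + h_{0}) \, \omega = \sum_{j=1}^{2 \cdot 4^{\ell}} f_{A_{j}}.
  \end{equation}
\end{proposition}

\section{Complexity Analysis}
\label{sec:complexity}

Proposition~\ref{prop:expand} already explains the rate $4^{\ell}$. Fix $\theta$ and $\vartheta$, and suppose for this paragraph that $w_{i} = 0$ and that the two likelihoods have the same support. Under $x \sim \pi(\cdot | \theta)$, each $f_{A}$ has mean one, and multiplying by $h_{0}$ changes the law of $x$ to $\pi(\cdot | \vartheta)$. Taking expectations in \eqref{eq:expand} thus gives the exact identity
\begin{equation}
  \tfrac{1}{2} \E_{x \sim \pi(\cdot | \theta)}[\omega] + \tfrac{1}{2} \E_{x \sim \pi(\cdot | \vartheta)}[\omega] = 4^{\ell}.
\end{equation}
What remains is to allow for the fact that the observations come from a third parameter value, the true one.

\subsection{Subsample Odds Analysis}

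\begin{assumption}[Data generating process]
  \label{ass:dgp}
  Under $\Pz$, the $y_{i}$ are IID with density $\pi(y_{i} | \theta_{0})$, where $\pi(y_{i} | \theta) = \int \pi(y_{i}, z_{i} | \theta) \dd z_{i}$. The posterior exists, that is, $\pi(y) = \int \pi(y | \theta) \pi(\theta) \dd \theta$ is almost surely positive and finite.
\end{assumption}

As in \cite{sg}, the sampler is at stationarity, so its state $(\theta_{n}, z)$ is a draw from the posterior given $y$. The proposal $\vartheta_{n}$ is drawn from the uniform density $\kappa(\cdot | \theta_{n})$ on $[\theta_{n} \pm \delta / \sqrt{n}]$, for a fixed $\delta > 0$. By Bayes' formula, the joint law $\Gn$ of $(x, \theta_{n}, \vartheta_{n})$ has density
\begin{equation}
  \label{eq:law}
  g(x, \theta, \vartheta) = \pi(y | \theta_{0}) \, \pi(z, \theta | y) \, \kappa(\vartheta | \theta) = \frac{\pi(y | \theta_{0})}{\pi(y)} \, \pi(\theta) \, \pi(x | \theta) \, \kappa(\vartheta | \theta).
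\end{equation}
Under $\Gn$ we evaluate the factors at $(\theta_{n}, \vartheta_{n})$ and write $\omega_{n}$ for the merge cost. The denominators of the factors are positive wherever $g > 0$, so these quantities are almost surely finite.

Apart from its leading ratio, the last expression in \eqref{eq:law} describes data drawn at the current state of the chain. Any local lower bound on the likelihood controls that ratio, with the following consequence.

\begin{proposition}[Mean of the subsample odds]
  \label{prop:odds}
  Under Assumptions~\ref{ass:dec} and~\ref{ass:dgp}, let $C \subseteq \mathcal{T}$ be an interval, and let $D = D(y)$ be a real-valued statistic such that, $\Pz$-almost surely,
  \begin{equation}
    \label{eq:local}
    \pi(y | \theta) \geq e^{-D} \pi(y | \theta_{0}) \quad \text{for all } \theta \in C.
  \end{equation}
  Let $\mathcal{E} = \{\theta_{n} \in C, \, \vartheta_{n} \in C\}$. Then, for every $A \subseteq \{1, \dots, n\}$,
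  \begin{equation}
    \E_{\Gn} \left[ e^{-D} \, 1_{\mathcal{E}} \, f_{A} \right] \leq 1.
  \end{equation}
\end{proposition}

\subsection{Merge Cost Analysis}

Nothing so far is asymptotic. We now need an interval $C$ that is narrow enough for $D$ to stay bounded in probability, and wide enough for $\mathcal{E}$ to be likely. The next two assumptions ensure that a width of order $n^{-1/2}$ does both.

\begin{assumption}[Smoothness]
  \label{ass:smooth}
  The function $l_{i}(\theta) = \log \pi(y_{i} | \theta)$ is almost surely twice continuously differentiable on a neighbourhood $\mathcal{B} \subseteq \mathcal{T}$ of $\theta_{0}$, and
  \begin{equation}
    \E_{\Pz}[l_{i}'(\theta_{0})] = 0, \quad
    \sigma^{2} = \E_{\Pz}[l_{i}'(\theta_{0})^{2}] < \infty, \quad
    K = \E_{\Pz} \Big[ \sup_{\theta \in \mathcal{B}} |l_{i}''(\theta)| \Big] < \infty.
  \end{equation}
\end{assumption}

\begin{assumption}[Posterior concentration]
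  \label{ass:post}
  $\sqrt{n} \, (\theta_{n} - \theta_{0}) = O_{\Gn}(1)$.
\end{assumption}

Here $U_{n} = O_{\Gn}(1)$ means that $\lim_{a \to \infty} \limsup_{n \to \infty} \Gn[|U_{n}| > a] = 0$.

\begin{theorem}[Merge cost scaling]
  \label{thm:main}
  Let Assumptions~\ref{ass:dec}--\ref{ass:post} hold. For each $n$, take any depth $\ell = \ell(n)$ and any tree of that depth, either fixed or drawn independently of $(x, \theta_{n}, \vartheta_{n})$. Then
  \begin{equation}
    4^{-\ell} \omega_{n} = O_{\Gn}(1).
  \end{equation}
  For random trees, the same holds if $\omega_{n}$ is replaced by its average over the tree.
\end{theorem}

\subsection{Synthesis}

Theorem~1 of \cite{sg} has the same model, the same law $\Gn$ and the same conclusion. Its other hypotheses imply ours, as follows.
\begin{itemize}
  \item It requires $\ell \to \infty$, and its proof uses equal batches assigned by a uniform random permutation. This is one of the sequences of trees allowed above.
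  \item It assumes the same differentiability and the same score identity, together with exponential moments for $|l_{i}'(\theta)|$, uniformly over $\theta \in \mathcal{B}$, and for $\sup_{\theta \in \mathcal{B}} |l_{i}''(\theta)|$. These make $\sigma^{2}$ and $K$ finite, so Assumption~\ref{ass:smooth} holds.
  \item It assumes that the total variation distance $\Delta_{n}$ between the posterior of $\theta$ given $y$ and $\mathrm{N}[\theta_{0}, J^{-1} / n]$ tends to zero, where $J$ is the Fisher information. Convergence in probability suffices for $\E_{\Pz}[\Delta_{n}] \to 0$, since $\Delta_{n} \leq 1$. With $V \sim \mathrm{N}[0, J^{-1}]$,
  \begin{equation}
    \Gn \big[ \sqrt{n} \, |\theta_{n} - \theta_{0}| > a \big] \leq \Pr[|V| > a] + \E_{\Pz}[\Delta_{n}],
  \end{equation}
  so Assumption~\ref{ass:post} holds. It also holds if the Gaussian is centred at a $\sqrt{n}$-consistent estimator, as in the usual form of the Bernstein--von Mises theorem.
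\end{itemize}
The further conditions of \cite{sg}, on the concentration of $\pi(\theta | x)$ and on the acceptance rate, are not needed. Hence Theorem~\ref{thm:main} contains their theorem in full.

\section{Discussion}
\label{sec:discussion}

The proof separates the two reasons why the theorem is true. The rate $4^{\ell}$ counts the terms of a polynomial and is valid at every sample size. Smoothness and concentration serve only to compare the true parameter with a posterior draw, and that comparison involves neither the tree nor the latent variables.

Independence plays a small part. If the factors are built from the conditional densities $\pi(x_{i} | x_{1:i-1}, \theta)$ of a dependent model, the product over $i$ in \eqref{eq:hybrid} below is still a probability density, as one sees by integrating out $x_{n}, \dots, x_{1}$ in turn. The proofs of Proposition~\ref{prop:odds} and Theorem~\ref{thm:main} then apply to any such model, provided that Assumption~\ref{ass:post} holds and that, for each $M$, \eqref{eq:local} holds on $[\theta_{0} \pm M / \sqrt{n}]$ with a stochastically bounded $D$. Extensions to dependent data are anticipated in \cite{sg}. We have not checked these two conditions in their applications.

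Like the original, Theorem~\ref{thm:main} asserts neither integrability of $\omega_{n}$ nor a rate for its tail. The proof in \cite{sg} displays an asymptotic tail bound of order $1/a$ along the way, under its stronger assumptions. Our bound \eqref{eq:tail} decays more slowly, and we have not tried to optimise it. The cost of the 2-coin algorithm at the leaves is a separate question, for which we refer to \cite[Section~3.2]{sg}.

\appendix

\section{Proofs of Main Text Results}
\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:expand}}

\begin{proof}
  Put $W_{v} = (1 + h_{v}) \rho_{v}$. We show by induction that at a node of height $k$, $W_{v}$ is a sum of $2 \cdot 4^{k}$ terms $f_{A}$, with sets $A \subseteq I_{v}$ that depend only on the tree. At a leaf, $W_{v} = f_{\emptyset} + f_{I_{v}}$. At an internal node, \eqref{eq:tau} and Definition~\ref{def:cost} give
  \begin{equation}
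    W_{v} = (1 + h_{v2}) \, W_{v1} + (1 + h_{v1}) \, W_{v2}.
  \end{equation}
  Since $I_{v1}$ and $I_{v2}$ are disjoint, each term $f_{A}$ of $W_{v1}$ contributes the two terms $f_{A}$ and $f_{A \cup I_{v2}}$, and likewise for $W_{v2}$. The parent therefore has four times as many terms as either child.
\end{proof}

\subsection{Proof of Proposition \ref{prop:odds}}

\begin{proof}
  Let $m = \int_{C} \pi(\theta) \dd \theta$. If $m = 0$, then $\mathcal{E}$ is a null event and there is nothing to prove. Otherwise, integrating \eqref{eq:local} against the prior over $C$ gives
  \begin{equation}
    \pi(y) \geq m \, e^{-D} \pi(y | \theta_{0}),
  \end{equation}
  which also shows that $m < \infty$ even for an improper prior. Insert this into \eqref{eq:law} and multiply by $f_{A}$. With $s = \sum_{i \in A} w_{i} \in [0, 1]$, we find that almost everywhere on $\{g > 0\}$,
  \begin{equation}
    \label{eq:hybrid}
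    e^{-D} f_{A} \, g \leq \frac{1}{m} \, \pi(\theta)^{1-s} \pi(\vartheta)^{s} \, \kappa(\vartheta | \theta) \prod_{i \in A} \pi(x_{i} | \vartheta) \prod_{i \notin A} \pi(x_{i} | \theta).
  \end{equation}
  For $\theta, \vartheta \in C$, the two products together form a probability density in $x$. Integrating out $x$ and applying the weighted arithmetic--geometric mean inequality,
  \begin{equation}
    \E_{\Gn} \left[ e^{-D} \, 1_{\mathcal{E}} \, f_{A} \right]
    \leq \frac{1}{m} \int_{C} \int_{C} \big\{ (1 - s) \pi(\theta) + s \pi(\vartheta) \big\} \, \kappa(\vartheta | \theta) \dd \vartheta \dd \theta.
  \end{equation}
  The kernel $\kappa$ is symmetric, so it integrates to one in either argument. The right-hand side is thus at most $(1 - s) + s = 1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
  Fix $M > \delta$, and let $n$ be large enough that $C_{n} = [\theta_{0} \pm M / \sqrt{n}] \subseteq \mathcal{B}$. Take $D_{n}$ from Lemma~\ref{lem:taylor}, and put $\mathcal{E}_{n} = \{\theta_{n} \in C_{n}, \, \vartheta_{n} \in C_{n}\}$. Since $\omega_{n} \leq (1 + h_{0}) \omega_{n}$, applying Proposition~\ref{prop:odds} to each term of \eqref{eq:expand} gives
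  \begin{equation}
    \label{eq:moment}
    \E_{\Gn} \left[ e^{-D_{n}} \, 1_{\mathcal{E}_{n}} \, 4^{-\ell} \omega_{n} \right] \leq 2
  \end{equation}
  for every fixed tree. Neither $D_{n}$ nor $\mathcal{E}_{n}$ involves the tree, so by Tonelli's theorem \eqref{eq:moment} also holds for an independent random tree, and for the cost averaged over such a tree.

  Let $a > 1$. If $4^{-\ell} \omega_{n} > a^{2}$, then either $\mathcal{E}_{n}$ fails, or $D_{n} > \log a$, or the integrand in \eqref{eq:moment} exceeds $a$. We use $|\vartheta_{n} - \theta_{n}| \leq \delta / \sqrt{n}$ for the first event and Markov's inequality for the other two:
  \begin{equation}
    \label{eq:tail}
    \Gn \big[ 4^{-\ell} \omega_{n} > a^{2} \big]
    \leq \Gn \big[ \sqrt{n} \, |\theta_{n} - \theta_{0}| > M - \delta \big] + \frac{M \sigma + M^{2} K / 2}{\log a} + \frac{2}{a}.
  \end{equation}
  Take the upper limit in $n$, then let $a \to \infty$, and finally let $M \to \infty$. By Assumption~\ref{ass:post}, the right-hand side tends to zero.
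\end{proof}

\section{A Further Lemma}
\label{app:lemmas}

\begin{lemma}[Local likelihood bound]
  \label{lem:taylor}
  Under Assumptions~\ref{ass:dgp} and~\ref{ass:smooth}, suppose that $C_{n} = [\theta_{0} \pm M / \sqrt{n}] \subseteq \mathcal{B}$. Then \eqref{eq:local} holds on $C_{n}$ with the non-negative statistic
  \begin{equation}
    D_{n} = \frac{M}{\sqrt{n}} \left| \sum_{i=1}^{n} l_{i}'(\theta_{0}) \right| + \frac{M^{2}}{2n} \sum_{i=1}^{n} \sup_{\theta \in \mathcal{B}} |l_{i}''(\theta)|,
  \end{equation}
  and $\E_{\Pz}[D_{n}] \leq M \sigma + M^{2} K / 2$.
\end{lemma}

\begin{proof}
  Taylor's theorem at $\theta_{0}$ gives $\sum_{i=1}^{n} \{ l_{i}(\theta) - l_{i}(\theta_{0}) \} \geq -D_{n}$ for all $\theta \in C_{n}$, which is \eqref{eq:local}. The scores $l_{i}'(\theta_{0})$ are independent and centred, so their sum has second moment $n \sigma^{2}$, and hence mean absolute value at most $\sqrt{n} \, \sigma$. The second sum in $D_{n}$ has mean $nK$.
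\end{proof}

\end{document}
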